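# The Exact Price of Changing Perturbation Radii in Robust Binary Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Salehi and Hassibi assign a perturbation radius to each training point and show that gradient descent on the worst-case loss converges in direction to a Robust Max-margin (RM) classifier. If the data have margin $\gamma$ and the radii are at most $\epsilon<\gamma$, this classifier has margin at least $\gamma-\epsilon$. We determine how much of this guarantee survives when the radii may change during training. We give a closed-form critical norm below which a training point keeps a prescribed asymptotic margin, and we construct datasets showing that the formula is exact. For data of norm at most $R$, the largest safe radius falls from $\gamma$ to $(1+o(1))\gamma/\log(R/\gamma)$. Above it, gradient descent can misclassify a clean training point infinitely often, for every step size and initialization and on an open set of datasets. At radii of the same order, it is enough to switch adversarial training on and off.

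## I. Introduction

On separable data, gradient descent (GD) on the logistic loss converges in direction to the max-margin classifier [2], even with a large constant step size [6]. There is a parallel theory for adversarial training. Charles et al. [3] bound the time it takes to reach a given margin, and Li et al. [4] identify its limiting direction. Feng and Paudice [5] recently obtained the tight directional rate for $\ell_\infty$ perturbations and arbitrary constant step sizes. These works use one radius for all points. Salehi and Hassibi [1] allow a separate Euclidean radius for each point, and identify the limit, for almost every dataset, as the RM classifier.

All of these results keep the radii fixed and let the adversary maximize the current loss. However, methods that use individual radii update them during training [7], [8]. Also, an adversary whose aim is to mislead the algorithm may do better by leaving some points alone for a while. One might expect such changes to be harmless. Every vector of radii in $[0,\epsilon]^n$ has an RM classifier of margin at least $\gamma-\epsilon$, and a single hyperplane separates all the perturbed points that can ever occur.

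We show that this expectation is false, and we find the exact worst case. The margin that a point can lose grows with the logarithm of its norm. For data of norm at most $R$ in dimension $p$, the worst-case loss of margin has order
$$\min\Big\{\gamma,\ \epsilon p,\ \epsilon\log\frac{R^2}{\gamma\epsilon}\Big\}.$$
We know of no earlier last-iterate guarantee or counterexample for radii that vary with both the point and the time.

The closest results in technique concern the last iterate of the subgradient method. Its logarithmic overhead was bounded by Shamir and Zhang [9], shown to be necessary by Harvey et al. [10], and computed exactly by Zamani and Glineur [11]. Beretta et al. [12] found its dependence on the dimension, and their result suggested our dimension bound. From [10], [11] we borrow the device of opening a new direction at each stage of an example. In those works the logarithmic term is proportional to the step size. Here the steps of the normalized iterate tend to zero and the loss of margin persists. Our potential function is a Moreau envelope, as in [13], and the exact formula comes from a differential inequality in its parameter.

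Section II recalls the result of [1], and Section III introduces changing radii. Section IV states our results, which are proved in Sections V–VIII.

## II. Preliminaries

### A. Notations

All norms are Euclidean. We write $\hat w=w/\|w\|$, with $\hat 0=0$, and $s_+=\max(s,0)$. The closed unit ball is $\mathcal B$. The relation $\asymp$ means equality up to absolute constant factors.

A dataset $\{(x_i,y_i)\}_{i=1}^n\subset\mathbb R^p\times\{\pm1\}$ enters only through the vectors $a_i=y_ix_i$, which we call its *points*. Put
$$h(w)=\min_i a_i^Tw,\qquad \gamma=\max_{\|w\|=1}h(w).$$
We assume $\gamma>0$ and denote the maximizer by $u$. Equivalently, $\gamma u$ is the point of least norm in $\operatorname{conv}\{a_i\}$. In particular $h(w)\le\gamma u^Tw$, and $u$ depends continuously on the data.

### B. Background: binary classification with fixed radii

For a decreasing loss $\ell$ and radii $\boldsymbol\epsilon\in[0,\epsilon]^n$, the robust loss is
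$$\mathcal L_{\boldsymbol\epsilon}(w)=\sum_i\max_{\|z_i\|\le\epsilon_i}\ell\big(y_i(x_i+z_i)^Tw\big)=\sum_i\ell\big(a_i^Tw-\epsilon_i\|w\|\big).$$
The RM classifier $w_{RM}$ is the vector of least norm with $a_i^Tw\ge1+\epsilon_i\|w\|$ for all $i$. It exists when $\epsilon<\gamma$ [1, Lemma 1]. Its direction maximizes $\min_i(a_i^Tv-\epsilon_i)$ over unit vectors $v$, so comparison with $u$ gives
$$h(\hat w_{RM})\ge\gamma-\epsilon.\tag{1}$$
Theorem 1 of [1] states that GD on $\mathcal L_{\boldsymbol\epsilon}$ converges in direction to $w_{RM}$ for smooth losses with a tight exponential tail, small step sizes, and almost every dataset. Our proofs do not use that theorem.

## III. Binary classification with changing perturbations

Fix $0<\epsilon<\gamma$. A *schedule* is a sequence of radii $\boldsymbol\epsilon_t\in[0,\epsilon]^n$. With $g=-\ell'$, a GD step on $\mathcal L_{\boldsymbol\epsilon_t}$ is
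$$w_{t+1}=w_t+\eta\sum_i g\big(a_i^Tw_t-\epsilon_{i,t}\|w_t\|\big)\,(a_i-\epsilon_{i,t}\hat w_t).\tag{2}$$
Constant schedules give the algorithm of [1]. A schedule with entries in $\{0,\epsilon\}$ describes an adversary who chooses, at each step, which points to attack.

We also consider an adversary who may choose any perturbations of norm at most $\epsilon$:
$$w_{t+1}=w_t+\eta\sum_i g(\tilde a_{i,t}^Tw_t)\,\tilde a_{i,t},\qquad\|\tilde a_{i,t}-a_i\|\le\epsilon.\tag{3}$$
Iteration (2) is the case $\tilde a_{i,t}=a_i-\epsilon_{i,t}\hat w_t$.

**Assumption 1.** The function $g$ is positive, bounded and non-increasing. There are $g_-,g_+,\beta>0$ such that $g_-e^{-\beta s}\le g(s)\le g_+e^{-\beta s}$ for $s\ge0$.

This assumption is in force throughout. The logistic loss satisfies both it and the assumptions of [1]. The step size $\eta>0$ and the initialization $w_0$ are arbitrary.

## IV. Main Results

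### A. The margin that every schedule preserves

Let $m_0$ be the positive root of
$$m_0^2+\epsilon m_0=\gamma^2,$$
so that $\gamma-\epsilon/2<m_0<\gamma$. For $0\le\mu<m_0$, define the **critical norm**
$$R_*(\mu)=\sqrt{\mu^2+\epsilon\,m_0\,e^{2(m_0-\mu)/\epsilon}}.\tag{4}$$
It decreases to $\gamma$ as $\mu$ increases to $m_0$.

**Theorem 1.** *For every dataset of margin $\gamma$ and every schedule, the iterates (2) satisfy the following.*

1. *If $0\le\mu<m_0$ and $\|a_i\|\le R_*(\mu)$, then $\liminf_t a_i^T\hat w_t\ge\mu$.*
2. *If the data have rank $r$ and $2(r-1)\epsilon<\gamma$, then $\liminf_t h(\hat w_t)\ge\gamma-2(r-1)\epsilon$.*

Part 1 places no restriction on the norms of the other points.

### B. Examples

Our first example uses only the clean loss $\mathcal L_{\mathbf 0}$ and one robust loss, in which a fixed subset of the data is perturbed.

**Theorem 2.** *Let $N\ge7$ be odd. There are a dataset of margin $1$ in $\mathbb R^{N+2}$, with $N+2$ distinct points of norm at most $20^{N+1}+4$, and a vector $\boldsymbol\epsilon\in\{0,6/N\}^n$ with the following property. For every $\eta$ and $w_0$, some schedule with values in $\{\mathbf 0,\boldsymbol\epsilon\}$ gives $\liminf_t h(\hat w_t)<0$.*

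By (1), the classifiers associated with these two losses both have margin at least $1-6/N$. The second example matches Theorem 1 exactly.

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $0\le\mu<m_0$, let $J\ge C$ be an integer, and let $(1+C/J)\epsilon\le\bar\epsilon<\gamma$. Then there is a dataset of margin $\gamma$, containing a point $b$, such that:*

1. *$\|b\|\le(1+C/J)R_*(\mu)$, and all points have norm at most $CJR_*(\mu)$;*
2. *the dimension and the number of distinct points are at most $CJ^3(\gamma-\mu)/\epsilon$;*
3. *for every $\eta$ and $w_0$, some schedule with entries in $\{0,\bar\epsilon\}$ gives $\liminf_t b^T\hat w_t<\mu$.*

*Consequently, for all $0<\epsilon<\gamma$ and $0\le\mu<m_0$, Theorem 1 becomes false if $R_*(\mu)$ is replaced by any larger number.*

For the last statement, apply the construction with $\epsilon/(1+C/J)$ in place of $\epsilon$ and with $\bar\epsilon=\epsilon$. Then let $J\to\infty$ and use the continuity of (4) in $\epsilon$.

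**Remark 1.** The conclusions about $\liminf$ in Theorems 2 and 3 hold for all datasets close enough to the ones constructed. Discarding a null set of datasets, as in [1], therefore does not help. The schedules are worst-case ones with long phases, and we do not claim that the rules of [7], [8] produce them.

### C. Consequences for bounded data

**Corollary 1.** *Let $p$ and $R/\gamma$ exceed a suitable absolute constant. Over all datasets in $\mathbb R^p$ with margin $\gamma$ and norms at most $R$, and all schedules,*
$$\sup\Big[\gamma-\big(\liminf_t h(\hat w_t)\big)_+\Big]\asymp\min\Big\{\gamma,\ \epsilon p,\ \epsilon\log\frac{R^2}{\gamma\epsilon}\Big\}.$$

Call $\epsilon$ *safe* for an iteration if $\liminf_t h(\hat w_t)>0$ in every run, on every dataset of margin $\gamma$ and norms at most $R$, in every dimension. Let $\epsilon_c$ and $\epsilon_c'$ be the suprema of the safe radii for (2) and (3), respectively.

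**Corollary 2.** *As $L=\log(R/\gamma)\to\infty$,*
$$\epsilon_c=\frac{\gamma}{L+O(\log L)},\qquad \epsilon_c'=\frac{\gamma}{2L+O(\log L)}.$$

**Remark 2.** With constant radii, the RM classifier separates the data for every $\epsilon<\gamma$. With constant perturbations in (3), the limit is the max-margin classifier of the perturbed data, which separates the clean data for every $\epsilon<\gamma/2$. In both models, variation in time costs a factor of $(1+o(1))\log(R/\gamma)$ relative to these guarantees.

## V. Proof of Theorem 1

We first reduce GD to a recursion that does not involve the loss. In (3), put
$$G_t=\eta\sum_i g(\tilde a_{i,t}^Tw_t),\qquad \pi_{i,t}=\eta\,g(\tilde a_{i,t}^Tw_t)/G_t.$$
The $G_t$ are bounded, and the weights $\pi_{i,t}$ sum to one.

**Lemma 1.** *In (3), $u^Tw_t$ increases to infinity. For $\delta>0$,*
$$\tilde a_{j,t}^T\hat w_t\ge(\tilde a_{i,t}^T\hat w_t)_++\delta\quad\Longrightarrow\quad \pi_{j,t}\le(g_+/g_-)\,e^{-\beta\delta\|w_t\|}.\tag{5}$$
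*Hence*
$$\sum_i\pi_{i,t}\,\tilde a_{i,t}^T\hat w_t\le\big(\min_i\tilde a_{i,t}^T\hat w_t\big)_++o(1).\tag{6}$$

*Proof.* We have $u^T(w_{t+1}-w_t)\ge(\gamma-\epsilon)G_t$. If $\sum_tG_t$ were finite, $w_t$ would be bounded and $G_t$ would be bounded away from zero, a contradiction. For (5), use $\pi_{j,t}\le\pi_{j,t}/\pi_{i,t}$ and $g(s)\ge g(s_+)\ge g_-e^{-\beta s_+}$. For (6), apply (5) with a minimizing index $i$, and let $t\to\infty$ and then $\delta\to0$. ∎

Now consider (2). For later use, we allow $\epsilon_{i,t}\in[-\epsilon,\epsilon]$ in this paragraph. The update reads $w_{t+1}=\theta_tw_t+G_tc_t$, where
$$c_t=\sum_i\pi_{i,t}a_i,\qquad|\theta_t-1|\le\epsilon G_t/\|w_t\|.$$
Let $t_0$ be a time at which $u^Tw_{t_0}$ is so large that $\theta_t\in[1/2,2]$ from then on. If $U_{t_0}$ is a positive multiple of $w_{t_0}$, then the recursion
$$U_{t+1}=U_t+\alpha_tc_t,\qquad \alpha_t=\frac{G_t\|U_t\|}{\theta_t\|w_t\|},\tag{7}$$
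satisfies $\hat U_t=\hat w_t$ for all $t\ge t_0$. Since $\|w_{t+1}\|/\|w_t\|\le1+O(\alpha_t/\|U_t\|)$ and $\|w_t\|\to\infty$, we have $\sum_t\alpha_t/\|U_t\|=\infty$. Also $\|U_t\|\ge u^TU_t\ge u^TU_{t_0}>0$. Thus $\sum_t\alpha_t=\infty$ and $\|U_t\|\to\infty$.

**Definition 1.** Let $K$ be a compact convex set at distance $\gamma>0$ from the origin, and let $h_K(v)=\min_{a\in K}a^Tv$. Consider a sequence $V_{t+1}=V_t+\alpha_tc_t$ in the cone generated by $K$, with $\alpha_t>0$ and $c_t\in K$. It is *$\epsilon$-greedy for $K$* if $\|V_t\|\to\infty$, $\alpha_t/\|V_t\|\to0$, and
$$c_t^T\hat V_t\le h_K(\hat V_t)_++\epsilon+o(1).\tag{8}$$

For a schedule in $[0,\epsilon]^n$, take $V_t=U_t-U_{t_0}$. Then $\hat V_t-\hat w_t\to0$, and (6) shows that $V_t$ is $\epsilon$-greedy for $K=\operatorname{conv}\{a_i\}$. Theorem 1 therefore follows from the next two lemmas.

In their proofs we write $h=h_K$, $v_t=\hat V_t$ and $\tau_t=\alpha_t/\|V_t\|$, and $\gamma u$ is the point of least norm in $K$. We have $\sum_t\tau_t=\infty$ because $\|V_t\|\to\infty$, and
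$$v_{t+1}=v_t+\tau_t\big(c_t-(c_t^Tv_t)v_t\big)+O(\tau_t^2).\tag{9}$$

**Lemma 2.** *Let $V_t$ be $\epsilon$-greedy for $K$, and let $0\le\mu<m_0$. Every $a\in K$ with $\|a\|\le R_*(\mu)$ satisfies $\liminf_t a^Tv_t\ge\mu$.*

*Proof.* For $\lambda\ge0$ set
$$D_t(\lambda)=\min_{b\in K}\|b+\lambda v_t\|^2,\qquad D(\lambda)=\liminf_tD_t(\lambda).$$
Define $Y(\lambda)\ge0$ by $Y^2+\epsilon Y=D$. Each $\sqrt{D_t}$ is 1-Lipschitz, so $D$ and $Y$ are locally Lipschitz. Also $Y(0)=m_0$. We claim that
$$D'(\lambda)\ge2Y(\lambda)\quad\text{whenever $D'(\lambda)$ exists and $Y(\lambda)>\lambda>0$.}\tag{10}$$

Fix such a $\lambda$ and omit it from the notation. Let $b_t$ attain $D_t$, and put $q_t=b_t+\lambda v_t$. The squared distance to a closed convex set has a Lipschitz gradient, so (9) gives
$$D_{t+1}-D_t=2\lambda\tau_t\big[q_t^Tc_t-(q_t^Tv_t)(c_t^Tv_t)\big]+O(\tau_t^2).\tag{11}$$

There is a subsequence along which $D_t\to D$ and $\limsup(D_{t+1}-D_t)/\tau_t\le0$. Otherwise there would be $\delta>0$ such that, for all large $t$, $D_t\le D+\delta$ implies $D_{t+1}\ge D_t+\delta\tau_t$. As $\sum_t\tau_t=\infty$, the sequence would exceed $D+\delta$ at arbitrarily late times. Its increments tend to zero, so it would eventually stay above $D+\delta/2$, contrary to the definition of $D$.

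Pass to a further subsequence with $(v_t,b_t,c_t)\to(v,b,c)$. Put $q=b+\lambda v$ and $y=q^Tv$, so that $\|q\|^2=D$ and $h(v)\le b^Tv=y-\lambda$. The optimality of $b_t$, (11) and (8) give, respectively,
$$q^Ta\ge q^Tb=D-\lambda y\ \ (a\in K),\qquad q^Tc\le y\,c^Tv,\qquad c^Tv\le(y-\lambda)_++\epsilon.\tag{12}$$
Moreover, $D(\lambda')\le\|b+\lambda'v\|^2$ for all $\lambda'\ge0$, with equality at $\lambda$. Hence $D'(\lambda)=2y$.

Suppose $y\le\lambda$. Since $Y>\lambda$, we have $D>\lambda^2+\epsilon\lambda$, and so $q^Ta>\epsilon\lambda$ on $K$. The vector $v$ lies in the cone generated by $K$, which is closed, so $y>0$. Now (12) gives $\epsilon\lambda<q^Tc\le\epsilon y$, a contradiction.

Thus $y>\lambda$, and (12) gives $D-\lambda y\le y(y-\lambda+\epsilon)$. This says $D\le y^2+\epsilon y$, that is, $y\ge Y$. This proves (10).

To integrate (10), define
$$\Psi(y)=y-m_0+\frac\epsilon2\log\frac y{m_0},\qquad y_*=m_0e^{2(m_0-\mu)/\epsilon},\qquad\lambda_*=\Psi(y_*)=y_*-\mu>0.$$
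By (10), $(\Psi\circ Y)'\ge1$ almost everywhere on the set where $Y(\lambda)>\lambda$. Let $\lambda_1$ be the largest number in $(0,\lambda_*]$ such that $Y(\lambda)>\lambda$ on $[0,\lambda_1)$. Then $\Psi(Y(\lambda_1))\ge\lambda_1$.

If $\lambda_1<\lambda_*$, then $Y(\lambda_1)=\lambda_1<y_*$. This is impossible, because $\Psi(y)<y$ for $0<y<y_*$. Hence $\lambda_1=\lambda_*$ and $Y(\lambda_*)\ge y_*$. For every $a\in K$ we obtain
$$\liminf_t\|a+\lambda_*v_t\|^2\ge y_*^2+\epsilon y_*=\lambda_*^2+2\lambda_*\mu+R_*(\mu)^2.$$
Expanding the square finishes the proof. ∎

**Lemma 3.** *Let $V_t$ be $\epsilon$-greedy for $K$, let $r=\dim\operatorname{span}K$, and suppose $2(r-1)\epsilon<\gamma$. Then $\liminf_t h(v_t)\ge\gamma-2(r-1)\epsilon$.*

*Proof.* If $r=1$, then $v_t=u$. Let $r\ge2$ and suppose that the conclusion fails. Choose $\epsilon'>\epsilon$ so that the levels $\mu_k=\gamma-2k\epsilon'$ satisfy $\mu_{r-1}>\max\{0,\liminf_t h(v_t)\}$. By (8),
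$$\alpha_th(v_t)\le\|V_{t+1}\|-\|V_t\|\le\alpha_t\big(h(v_t)_++\epsilon+o(1)\big).\tag{13}$$
Each step increases $u^TV_t$ by at least $\gamma\alpha_t$, and $\sum_t\alpha_t=\infty$. So (13) forces $\limsup_t h(v_t)\ge\gamma-\epsilon>\mu_1$.

Take a late time at which $h(v_t)>\mu_1$, and let $T$ be the first later time with $h(v_T)<\mu_{r-1}$. For $1\le k<r$, let $t_k$ be the last time before $T$ with $h(v_{t_k})\ge\mu_k$. The increments of $h(v_t)$ tend to zero, so $0<h(v_t)\le\mu_k+o(1)$ on $[t_k,T]$. Put
$$\sigma_k=\sum_{t_k\le t<T}\alpha_t,\qquad z_k=(V_T-V_{t_k})/\sigma_k\in K.$$
If the starting time is late enough, (13) gives $0<\|V_T\|-\|V_{t_k}\|<(\mu_k+\epsilon')\sigma_k$. Therefore
$$z_k^T(V_T+V_{t_k})=\frac{\|V_T\|^2-\|V_{t_k}\|^2}{\sigma_k}<(\mu_k+\epsilon')\big(\|V_T\|+\|V_{t_k}\|\big).$$
Subtracting $z_k^TV_{t_k}\ge\mu_k\|V_{t_k}\|$ gives $z_k^Tv_T<\mu_k+2\epsilon'=\mu_{k-1}$. Let $z_r\in K$ attain $h(v_T)$. Then
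$$0<z_k^Tv_T<\mu_{k-1}\qquad(1\le k\le r).$$

Let $\Pi$ be the orthogonal projection onto $v_T^\perp$, and write $v_{t_0}$ for $u$. Define $q_j=\Pi v_{t_j}$ for $0\le j<r$, and $q_r=-\Pi z_r$. For $0\le j<k\le r$,
$$\mu_{k-1}\le\mu_j\le z_k^Tv_{t_j}\le z_k^Tv_T+(\Pi z_k)^Tq_j.$$
Hence $(\Pi z_k)^Tq_j>0$. Since $\Pi z_k$ is a negative multiple of $q_k$, we get $q_j^Tq_k<0$. These are $r+1$ vectors with pairwise negative inner products in a space of dimension $r-1$, which contains at most $r$ such vectors. This is a contradiction. ∎

The zero schedule is allowed for every $\epsilon>0$. Thus Lemma 3 also recovers the known fact that clean GD satisfies $h(\hat w_t)\to\gamma$, and hence $\hat w_t\to u$. We use this below.

## VI. Proof of Theorem 2

Both examples rely on a lemma that makes GD follow a prescribed polygon.

**Lemma 4.** *Let $\mathcal A$ be a finite set of points with margin $\gamma$ and max-margin direction $u$. Let $P_0$ be a positive multiple of $u$, and let $P_k=P_{k-1}+\sigma_ka_k$ with $\sigma_k>0$ and $a_k\in\mathcal A$, for $1\le k\le N$. Let $e_k:\mathcal A\to(-\gamma,\gamma)$ be radii, and put $r_k(a,P)=a^TP-e_k(a)\|P\|$. Suppose that for all $k$, all $P\in[P_{k-1},P_k]$ and all $a\in\mathcal A\setminus\{a_k\}$,*
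$$r_k(a,P)>r_k(a_k,P),\qquad\text{and}\qquad r_k(a,P)>0\ \text{ if }k<N.\tag{14}$$
*Then for each neighborhood $\mathcal O$ of $\hat P_N$ there are an integer $Q$ and a number $\delta>0$ with the following property. Form a dataset by listing $a_N$ $Q$ times and every other point once, and then moving each entry by at most $\delta$. For every $\eta$ and $w_0$, some sequence of radii from $\{0,e_1,\dots,e_N\}$ in (2) gives $\hat w_t\in\mathcal O$ infinitely often.*

Here each entry receives the radius of the point it came from. Negative radii are needed only for Corollary 2.

*Proof.* The polygon avoids the origin, since $u^TP>0$ on it. By compactness there is $\varrho>0$ with three properties:

- The $\varrho$-neighborhood of the polygon is bounded away from the origin.
- The inequalities (14) hold with a uniform gap within distance $\varrho$ of the $k$-th segment, even if the points move by $\varrho$.
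- $\|U-P_N\|\le\varrho$ implies $\hat U\in\mathcal O$.

Choose $\chi\in(0,1)$ with
$$\chi\Big(1+\sum_{k=1}^N(\sigma_k+1+\|a_k\|)\Big)\le\varrho.\tag{15}$$

Suppose that $U_t$ in (7) is within $\varrho$ of the $k$-th segment and that the radii are $e_k$. If $k=N$, monotonicity of $g$ shows that each copy of $a_N$ has at least the weight of any other point. The other points then have total weight at most $|\mathcal A|/Q$. If $k<N$, then by (5) the entries not coming from $a_k$ have total weight tending to zero as $\|w_t\|\to\infty$, for fixed $Q$.

We can therefore choose $Q$ large, $\delta$ small, and then $\Lambda$ large, so that in this situation $\|w_t\|\ge\Lambda$ implies
$$\|c_t-a_k\|\le\chi,\qquad\alpha_t\le\chi.\tag{16}$$
Only $\Lambda$ depends on $\eta$, and we take it large enough for (7) to apply. Decrease $\delta$ so that the new dataset has margin larger than every $|e_k(a)|$, and its max-margin direction $u'$ satisfies $\|u'-u\|<\chi/\|P_0\|$.

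Run clean GD until $u'^Tw_t\ge\Lambda$ and the vector $U_t=\|P_0\|\hat w_t$ is within $\chi$ of $P_0$. This happens because $\hat w_t\to u'$. By Lemma 1, $\|w_t\|\ge\Lambda$ from then on.

For $k=1,\dots,N$ in turn, use the radii $e_k$ until the sum of the $\alpha_t$ in that phase first reaches $\sigma_k$. Each phase ends because $\sum_t\alpha_t=\infty$. As long as (16) holds, phase $k$ adds at most $\chi(\sigma_k+1)+\chi\|a_k\|$ to the distance from the corresponding point of the polygon. By (15) and induction on $t$, (16) holds throughout, and the last phase ends within $\varrho$ of $P_N$. Now return to clean GD and repeat. ∎

We now build the example. Let $u\in\mathbb R^{N+2}$ be a unit vector. Choose $b_1,\dots,b_{N+1}\perp u$ with $\|b_j\|=20^j$ and, for $j<k$,
$$b_j^Tb_k=\begin{cases}-6\cdot400^j,&k-j\text{ odd},\\0,&k-j\text{ even}.\end{cases}$$
Such vectors exist. Indeed, the normalized Gram matrix has unit diagonal and absolute off-diagonal row sums at most $12/19$, so it is positive definite.

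The points are
$$a_0=u,\qquad a_j=(1+2j/N)u+b_j\quad(1\le j\le N+1).$$
They have margin $1$, max-margin direction $u$, and norms at most $20^{N+1}+4$. Let $\boldsymbol\epsilon$ equal $6/N$ on the points of odd index and $0$ on the others. Set
$$P_0=u,\qquad P_k=P_{k-1}+400^{-k}a_k/N\quad(1\le k\le N).$$
Take $e_k=\boldsymbol\epsilon$ for odd $k$ and $e_k=\mathbf 0$ for even $k$.

On this polygon, $1\le u^TP\le1+3/(399N)$ and $1\le\|P\|\le1.01$. Consider $F_j=Na_j^TP-N$. Up to a total error of at most $12/399+6/399<0.05$, it evolves as follows. It starts at $2j$. It falls linearly by $6$ along each segment $k<j$ with $j-k$ odd, rises linearly by $1$ along segment $j$, and is otherwise constant. Up to the same error, on segment $k$ we therefore have:

| | $F_k$ | $F_j$ for odd $j\ne k$ | $F_j$ for even $j\ne k$ |
|---|---|---|---|
| $k$ odd | $\le4-k$ | $\ge6-k$ | $\ge-1-k$ |
| $k$ even | $\le1-k$ | $\ge2-k$ | $\ge2-k$ |

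The quantity $Nr_k(a_j,P)$ equals $N+F_j-6\|P\|$ if $j$ and $k$ are both odd, and $N+F_j$ otherwise. The table thus gives the first inequality in (14). It also gives the second, since an odd $k<N$ is at most $N-2$.

Finally, $F_{N+1}$ is within $0.05$ of $-N-1$ at $P_N$, so $a_{N+1}^TP_N<0$. Lemma 4, with $\mathcal O$ and $\delta$ small, proves the theorem and its extension to nearby datasets. ∎

## VII. Proof of Theorem 3

We construct a curve in a Hilbert space along which the bound of Lemma 2 is nearly attained. The data will be chords of this curve, and the polygon will be a moving average of it. Averaging keeps the attacked point about $\epsilon$ above the minimum margin throughout its phase, so almost none of the radius is wasted. All implied constants in this section are absolute.

### A. Scalar functions

Put $\nu=\epsilon\gamma/J$, $d=\epsilon/J^3$ and $m(\xi)=\gamma-\xi$. Let $X$ be the least multiple of $d$ with $X\ge\gamma-\mu+C_1\epsilon/J$, where the absolute constant $C_1$ is fixed below. For large $J$, we have $-\epsilon/2\le m\le\gamma$ on $[0,X]$.

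On $[0,X]$, define $A$ by
$$A'=2A_+/\epsilon+2m+\epsilon,\qquad A(0)=\nu-\epsilon\gamma.$$
This function is non-decreasing. Set
$$\omega=|A|+\nu,\qquad B=A+m^2+\epsilon m-\nu,\qquad S=B-2A_+=m^2+\epsilon m-\omega.$$
Then $B(0)=\gamma^2$ and $B'=2A_+/\epsilon$. We have $S'=0$ where $A<0$, and $S'=-2A/\epsilon-2(2m+\epsilon)$ where $A>0$. Thus $S$ is non-increasing.

Define $\rho$, $s$ and $H$ by
$$\rho'=\frac{(m+\epsilon)\rho}{\omega},\quad\rho(0)=\gamma,\qquad s'=\frac\rho\omega,\quad s(0)=1,\qquad H=\rho m.$$
With $s$ as the clock, these satisfy
$$d\rho/ds=m+\epsilon,\qquad dH/ds=S.\tag{17}$$

Let $m_1$ be the positive root of $m_1^2+\epsilon m_1=\gamma^2+\nu$, so that $0<m_1-m_0\le\epsilon/J$. Solving the equation for $A$ gives
$$A=\begin{cases}\gamma^2+\nu-m^2-\epsilon m,&m\ge m_1,\\ \epsilon m_1e^{2(m_1-m)/\epsilon}-\epsilon m,&m\le m_1.\end{cases}$$
Since $m(X)=\mu-O(\epsilon/J)$ and $m_0>\epsilon/2$, we obtain
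$$B(X)\le m(X)^2+\epsilon m_1e^{2(m_1-m(X))/\epsilon}\le\big(1+O(1/J)\big)R_*(\mu)^2.\tag{18}$$

### B. The curve

Work in $\mathbb Ru\oplus L^2([0,X];\mathbb R^2)$, where $u$ is a unit vector. Define the $\mathbb R^2$-valued functions
$$f=\Big(\rho\sqrt{2\epsilon/\omega},\ 0\Big),\qquad \phi=\sqrt{\frac2{\epsilon\omega}}\,\Big(-A_+,\ \sqrt{\nu A_+}\Big).$$
Pointwise, $|f|^2=2\epsilon\rho s'$, $|\phi|^2=B'$ and $f\cdot\phi=-2A_+s'$. Put
$$b(\xi)=\gamma u+\phi\mathbf 1_{[0,\xi]},\qquad W(\xi)=\gamma u+\int_0^\xi b(\zeta)\,ds(\zeta)+f\mathbf 1_{[0,\xi]}.$$
Then $\|b(\xi)\|^2=B(\xi)$ and $\langle u,W(\xi)\rangle=\gamma s(\xi)$. For $\xi\le\zeta$ we have $\langle b(\xi),b(\zeta)\rangle=B(\xi)$, and hence
$$\langle W(\xi),b(\zeta)\rangle=\gamma^2+\int_0^\xi(B-2A_+)\,ds=H(\xi).\tag{19}$$
Since $f\mathbf 1_{(\xi,\zeta]}$ is orthogonal to $W(\xi)$, it follows that
$$\langle W(\xi),W(\zeta)-W(\xi)\rangle=(s(\zeta)-s(\xi))H(\xi).$$
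Also, $\|W(\zeta)-W(\xi)\|^2=\int_\xi^\zeta|f|^2+o(\zeta-\xi)$. Thus $d\|W\|^2/ds=2H+2\epsilon\rho=d\rho^2/ds$, and so $\|W\|=\rho$. We conclude that
$$\langle W(\xi),W(\zeta)\rangle=\rho(\xi)^2+(s(\zeta)-s(\xi))H(\xi)\qquad(\xi\le\zeta).\tag{20}$$

Extend the curve to $[-Jd,0]$ by a straight segment, on which
$$s=1+\xi/\epsilon,\quad W=\gamma su,\quad b=\gamma u,\quad \rho=\gamma s,\quad m=\gamma,\quad H=\gamma^2s,\quad S=B=\gamma^2,\quad\omega=\epsilon\gamma.$$
All these functions are continuous at $0$. The identities $\langle W(\xi),b(\zeta)\rangle=H(\xi)$ for $\xi\le\zeta$, (20), and $dH/ds=S$ remain valid. On the new segment, $d\rho/ds=m$.

Differentiating (20) gives, for every $\zeta$ and almost every $\xi$,
$$\frac{\partial}{\partial s(\xi)}\langle W(\xi),W(\zeta)\rangle=H(\zeta)+E(\xi,\zeta).\tag{21}$$
Here $E(\xi,\zeta)=0$ for $\xi>\zeta$, while for $\xi<\zeta$,
$$E(\xi,\zeta)=2\epsilon\rho(\xi)\mathbf 1_{\{\xi>0\}}+\int_\xi^\zeta\big(S(\xi)-S(\xi')\big)\,ds(\xi')\ge0.$$

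Call a subinterval of $[-Jd,X]$ of length $Jd=\epsilon/J^2$ a *window*. Because $\omega\ge\epsilon\gamma/J$, the quantities $|\rho'|/\rho$, $|\omega'|/\omega$ and $|S'|/\omega$ are all $O(J/\epsilon)$. On a window, therefore, $\rho$, $\omega$ and $s'$ are constant up to factors $1+O(1/J)$, and $S$ varies by $O(\omega/J)$. If $\Delta$ is the increment of $s$ across the window, then
$$\Delta\asymp\frac{\epsilon\rho}{J^2\omega}=O\Big(\frac{\rho}{\gamma J}\Big),\qquad E(\xi,\zeta)\le\big(1+O(1/J)\big)2\epsilon\rho\quad\text{for $\xi,\zeta$ in the window}.\tag{22}$$
The constants in (22) do not depend on $C_1$.

### C. The dataset and the polygon

Write $W_j,s_j,\rho_j$ for the values at $jd$, and put $N=X/d$. Define
$$b=b(X),\qquad\Delta_k=s_k-s_{k-J},\qquad a_k=\frac{W_k-W_{k-J}}{\Delta_k},\qquad P_k=\sum_{j=k-J+1}^kW_j\qquad(0\le k\le N).$$
Then $P_0$ is a positive multiple of $u$, and $P_k-P_{k-1}=\Delta_ka_k$.

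Let $\mathcal A=\{b,a_0,\dots,a_N\}$, viewed in its finite-dimensional span. All its points have inner product $\gamma$ with $u$, and $a_0=\gamma u$. So its margin is $\gamma$ and its max-margin direction is $u$. By (19) and (21),
$$\langle a_k,W(\zeta)\rangle\ge H(\zeta)=\langle b,W(\zeta)\rangle$$
for all $k$ and $\zeta$. Hence $h(P)=\langle b,P\rangle$ along the whole polygon.

A point on the $k$-th segment has the form $P=\sum_{j=0}^J\theta_jW_{k-J+j}$, where $\theta_0,\theta_J\ge0$ sum to one and all other $\theta_j$ equal one. Take its inner product with $\hat W_{k-J}$ and use (20). Since $d\rho/ds\le m+\epsilon$ and $m$ is non-increasing,
$$\|P\|\ge\sum_j\theta_j\big(\rho_{k-J+j}-\epsilon\Delta_k\big)\ge\Big(1-O\Big(\frac{\epsilon}{\gamma J}\Big)\Big)\sum_j\theta_j\rho_{k-J+j}.\tag{23}$$
In particular, $\|P\|\ge(1-O(1/J))J\rho_k$. On the other hand, (21) and (22) give
$$\langle a_k-b,W_{k-J+j}\rangle\le\big(1+O(1/J)\big)\,2\epsilon\rho_k\,\frac jJ.$$
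Since $\sum_j j\theta_j\le J(J+1)/2$, for $C$ large enough we obtain
$$\langle a_k,P\rangle-h(P)\le\big(1+O(1/J)\big)\epsilon\|P\|<\bar\epsilon\|P\|.\tag{24}$$

Now consider the concave function $\Phi(P)=\langle b,P\rangle-\mu\|P\|$. It is positive at $P_0$. At the last vertex, with sums over $N-J<j\le N$, the choice of $X$ and (23) give
$$\langle b,P_N\rangle\le\Big(\mu-\frac{C_1\epsilon}J+\frac{\epsilon}{J^2}\Big)\sum_j\rho_j,\qquad \mu\|P_N\|\ge\Big(\mu-O\Big(\frac\epsilon J\Big)\Big)\sum_j\rho_j.$$
Fix $C_1$ so large that $\Phi(P_N)\le0$.

Follow the polygon to the first zero of $\Phi$, continue slightly along the same line, and stop there. By concavity, $\Phi$ is negative at the new endpoint. If the continuation is short enough, the strict inequality $\langle a_k,P\rangle-h(P)<\bar\epsilon\|P\|$ persists on the last segment. On all earlier segments, $h(P)>\mu\|P\|\ge0$.

Thus (14) holds when $e_k$ equals $\bar\epsilon$ at $a_k$ and zero elsewhere. Lemma 4 proves part 3 and its extension to nearby datasets.

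It remains to bound the size of the data. The bound on $\|b\|=\sqrt{B(X)}$ is (18). We have $\omega\le\epsilon\gamma$ where $A\le0$, and $\omega\le B+\epsilon^2/4+2\nu$ elsewhere. So $\omega\le2\|b\|^2$. The definition of $W$ and (22) now give
$$\|a_k\|\le\|b\|+O\big(\sqrt{\epsilon\rho_k/\Delta_k}\big)=O(J)\|b\|,$$
which proves part 1. Finally,
$$\gamma-\mu>\gamma-m_0=\frac{\epsilon m_0}{\gamma+m_0}\ge\frac\epsilon3,$$
so $|\mathcal A|\le X/d+2=O(J^3(\gamma-\mu)/\epsilon)$. This proves part 2. ∎

## VIII. Proof of Corollaries 1 and 2

*Proof of Corollary 1.* The upper bound $\gamma$ is trivial, and part 2 of Theorem 1 gives $2\epsilon p$. For the third bound, take $\mu=m_0-\frac\epsilon2\log\frac{R^2}{\epsilon m_0}$. If $\mu\ge0$, then $R_*(\mu)\ge R$ and part 1 applies. If $\mu<0$, then $\gamma-\mu$ exceeds the trivial bound. In both cases the loss of margin is at most
$$\gamma-\mu\le\frac\epsilon2\Big(1+\log\frac{2R^2}{\gamma\epsilon}\Big).$$

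For the lower bound, apply Theorem 3 with $J=\lceil C\rceil$, with $\epsilon/2$ in place of $\epsilon$, and with $\bar\epsilon=\epsilon$. The corresponding critical norm satisfies $R_*(\mu)^2\le\gamma^2+\epsilon\gamma e^{4(\gamma-\mu)/\epsilon}$. Choose
$$\gamma-\mu=\min\Big\{\gamma,\ c\epsilon p,\ \frac\epsilon4\log\frac{cR^2}{\gamma\epsilon}\Big\}$$
for a small absolute constant $c$. When $p$ and $R/\gamma$ are large enough, this quantity is at least $\epsilon$, so $\mu$ is in the allowed range. It has the claimed order, and the dataset has dimension at most $p$ and norms at most $R$. ∎

*Proof of Corollary 2.* Write $\kappa=\gamma/\epsilon$. From (4),
$$\log\big(R_*(0)/\gamma\big)=\kappa-\tfrac12\log\kappa+O(1).\tag{25}$$
If $\kappa=L+\log L$ and $L$ is large, then $R<R_*(0)$. So $R\le R_*(\mu)$ for some $\mu>0$, and $\epsilon$ is safe by Theorem 1.

If $\kappa=L-\log L$, apply Theorem 3 with $\mu=0$, $J=\lceil L\rceil$ and $\bar\epsilon=(1+C/J)\epsilon$. By (25), $CJR_*(0)\le R$ for large $L$. Thus $\bar\epsilon$ is not safe, and $\gamma/\bar\epsilon=L-\log L-O(1)$. This proves the formula for $\epsilon_c$.

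Now consider (3). The set $K'=\operatorname{conv}\{a_i\}+\epsilon\mathcal B$ is at distance $\gamma-\epsilon$ from the origin and contains every $a_i$ and every $\tilde a_{i,t}$. Moreover,
$$\min_i\tilde a_{i,t}^T\hat w_t\le h_{K'}(\hat w_t)+2\epsilon.$$
By Lemma 1, $V_t=w_t-w_0$ is therefore $2\epsilon$-greedy for $K'$. Apply Lemma 2 and (25) with $(\gamma-\epsilon,2\epsilon)$ in place of $(\gamma,\epsilon)$. This shows that $\epsilon$ is safe when $\gamma/\epsilon=2(L+\log L)$ and $L$ is large.

Conversely, take the polygon used above for $\epsilon_c$, and replace each $e_k$ by $e_k-\bar\epsilon/2$. This raises every $r_k(a,P)$ by the same amount, so (14) still holds. Lemma 4 then gives a run of (3) with perturbations of norm at most $\bar\epsilon/2$ and $\liminf_t h(\hat w_t)<0$. This proves the formula for $\epsilon_c'$. ∎
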